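\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\begin{document}

\title{\textbf{How well can we reconstruct the ancestral state? Likelihood theory for diffusions on trees of bounded height}}
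\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ancestral traits are usually estimated by maximum likelihood and reported with a confidence or credible interval. We justify this practice for smooth elliptic diffusions of any dimension whose initial state is identifiable, both globally and to first order. The trees are known and have bounded height, and the root state is the only unknown parameter. For nested trees, the maximum likelihood estimator over a compact set is consistent exactly when the big bang condition holds. Our main result is that the same condition, with no further restriction on the shape of the trees, makes the model locally asymptotically normal at every interior root state. The estimator is then asymptotically normal and efficient, and the Wilks and Bernstein--von Mises theorems hold. For the Ornstein--Uhlenbeck, reflected Brownian motion, bounded Brownian motion and Cox--Ingersoll--Ross models, consistency and the limit laws hold without the restriction to a compact set. This answers a question of Vu, Nguyen, Nguyen, Dinh and Ho.

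\medskip
\textbf{Keywords:} ancestral state reconstruction, big bang condition, maximum likelihood, local asymptotic normality, efficiency, effective conductance.
\end{abstract}

\section{Introduction}

A reconstructed ancestral trait is of little use without a measure of its uncertainty, which is often large \citep{schluter}. In practice, one computes the likelihood of the root state from the traits of the sampled species. The maximum likelihood estimator (MLE) is then reported with an interval based on the curvature of the likelihood, on the likelihood ratio, or on a posterior distribution. For independent observations, these procedures rest on local asymptotic normality. Related species are not independent, and adding species may add almost no information about the root.

The Brownian motion (BM) model is well understood. There the MLE is exactly normal, with variance proportional to $(\one^\top\V_n^{-1}\one)^{-1}$, where $\V_n$ is the matrix of times of shared ancestry \citep{ane}. For other models, the theory has concentrated on consistency. Building on \citet{gascuel}, \citet{fan} showed for discrete traits that consistent reconstruction on nested trees of bounded height is governed by the big bang condition, which asks for many lineages close to the root. \citet{hodinh} proved that this condition is equivalent to $\one^\top\V_n^{-1}\one\to\infty$. \citet{vu} extended the criterion to a class of continuous models that contains the Ornstein--Uhlenbeck (OU), reflected Brownian motion (RBM), bounded Brownian motion (BBM) and Cox--Ingersoll--Ross (CIR) models. Their estimator averages a subset of the leaves, and they asked whether the MLE is consistent as well. Asymptotic normality is known for the transition and emission parameters of hidden Markov models on complete binary trees \citep{weibel}. We know of no such result for the root state of a non-Gaussian model on general trees.

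In this paper, we show that the big bang condition yields the whole of classical first-order likelihood theory. We treat smooth elliptic diffusions that satisfy an identifiability condition, on arbitrary trees of bounded height. The Fisher information about the root is comparable to $\one^\top\V_n^{-1}\one$, with constants that do not depend on the tree. If this quantity does not diverge, no estimator is consistent. If it does, the MLE over a compact set is consistent. At interior root states it is also asymptotically normal and efficient, and the three kinds of interval above have the correct limiting coverage. For the four models of \citet{vu}, the likelihood may be maximized over the entire state space.

The difficulty is that the log-likelihood need not be a sum of small terms. A fixed share of the error may arise on a few short edges whose endpoints are never observed, and there is no stationarity to exploit. We view the tree as an electrical network and split it into a short trunk and a family of subtrees. On the trunk, the trait is nearly Brownian. Each subtree either has small conductance or is attached at low voltage. This lets us construct a statistic of the leaves that approximates a score computed from the unobserved trunk, and normality follows from that approximation.

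Several ingredients are borrowed. Current flows were used as weights for the leaves by \citet{evans}, and leaves were extended to a common depth by \citet{fan}. Our derivative bounds adapt to trees the method of \citet{bismut}, with a coupling like that of \citet{wang} and the localization of \citet{thalmaier}. The tail bound for the MLE follows the scheme of \citet{ibragimov}. Deducing normality from a quadratic expansion of the likelihood is an idea of Le Cam; see also \citet{sweeting}.

\section{Mathematical formulation}

All trees are finite and rooted, have known positive edge lengths, and have height at most a fixed number $h$. Degrees are arbitrary, and the root may have a single child. We regard each edge as an interval with its own copy of its upper endpoint. For a point $\gamma$ on an edge, $|\gamma|$ is its distance from the root. The subtree $\T_\gamma$ consists of the part of that edge below $\gamma$ and everything descending from it. Integrals over a tree are with respect to length, and a prime denotes the derivative in the direction away from the root.

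Give each edge a resistance equal to its length and join all the leaves. Let $\cC$ be the effective conductance from the root to the leaves, let $R=1/\cC$, and let $\cC_\gamma$ be the conductance of $\T_\gamma$. Let $\theta$ be the unit current flow, with $\theta_j$ the flow into leaf $j$. Let $\varphi$ be the voltage that equals $1$ at the root and $0$ at the leaves. Ohm's law and the height bound give
\begin{equation}\label{ohm}
-\varphi'(\gamma)=\cC\,\theta(\gamma)=\cC_\gamma\,\varphi(\gamma),\qquad \cC\ge 1/h,\qquad \cC_\gamma\ge 1/h.
\end{equation}
Consequently, for every leaf $j$,
\begin{equation}\label{energy}
\int_{\text{path to }j}\theta=R,\qquad \int_\T\theta^2=R,\qquad \int_\T(\varphi')^2=\cC .
\end{equation}
The first identity says that $\V(\theta_j)_j=R\one$, so $\cC=\one^\top\V^{-1}\one$.

\begin{definition}[\citealp{fan}]
Nested trees $\T_n$ with a common root satisfy the big bang condition if, for each $s>0$, the number of leaves of $\T_n$ truncated at depth $s$ tends to infinity.
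\end{definition}

For nested trees of bounded height, the big bang condition holds if and only if $\cC_n\to\infty$ \citep[Theorem 1]{hodinh}. We state our results in terms of $\cC_n$, and they do not require nesting.

The trait follows a time-homogeneous strong Markov process $X$ with right-continuous paths in a Polish space $\cS$. Lineages evolve independently after they split. We write $Q_t$ for the semigroup. We assume that it has jointly measurable densities, with respect to a $\sigma$-finite measure $\nu$, that satisfy the Chapman--Kolmogorov equation. The law of $X$ is known and satisfies two conditions.

\begin{itemize}
\item[$(B_1)$] There is a connected open set $U\subset\cS$ that is a smooth $d$-dimensional manifold. In each coordinate ball of $U$, until it leaves the ball, $X$ solves
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,
\]
where $b$ and $\sigma$ are smooth and the matrix $\sigma$ is invertible.
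\item[$(B_2)$] The map $x\mapsto Q_{h+1}(x,\cdot)$ is injective on $U$. For each $x\in U$ and each vector $v\ne0$, some bounded measurable $g$ satisfies $v\cdot\nabla Q_{h+1}g(x)\ne0$.
\end{itemize}

Condition $(B_1)$ imposes nothing outside $U$, so reflecting and degenerate boundaries are allowed. Condition $(B_2)$ is the initial-state identifiability of \citet{fan} at a single time, together with its first-order version. We verify it for broad classes of models in Section \ref{sec:app}.

Let $P_x$ be the law of the leaf values $\Y=(Y_j)$ when the root state is $x$, and let $L(x)=L(x;y)$ be its density. For almost every $y$, the function $L(\cdot\,;y)$ is either zero on $U$ or smooth and positive on $U$. To see this, note that $Q_tf(x)$ solves a smooth parabolic equation in $U$ when $f$ is bounded. By monotone convergence and Harnack's inequality, the same holds for $f\ge0$ and $0<t<t_0$, provided $Q_{t_0}f$ is finite at one point of $U$. Now $L$ is a product, over the edges $e$ at the root, of factors $Q_{t_e/2}f_e$. Here $t_e$ is the length of $e$ and $f_e$ is the likelihood at its midpoint. For fixed $x_0$, $Q_{t_e}f_e(x_0)$ is a probability density in the data below $e$, so it is finite almost everywhere. This gives smoothness, and the strong maximum principle gives the dichotomy.

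In local coordinates, we write
\[
\ell=\log L,\qquad S=\nabla\ell,\qquad I(x)=\E_x[S(x)S(x)^\top].
\]
Vectors and matrices carry the Euclidean norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The positive constants $c$ and $C$ may depend on the process, on $h$, on the compact set and charts in use, and on the orders of moments and derivatives. They never depend on the tree.

\section{Consistency and asymptotic normality of the maximum likelihood estimator}

Fix a compact set $\Theta\subset U$ with nonempty interior, and let $\hat\rho_n$ be a measurable maximizer over $\Theta$ of the likelihood on $\T_n$. An estimator is \emph{consistent at $\rho$} if it converges to $\rho$ in $P_\rho$-probability.

\begin{theorem}\label{thm:cons}
Assume $(B_1)$ and $(B_2)$, and let $\T_n$ be trees of height at most $h$. The following are equivalent:
\begin{itemize}
\item[(a)] $\cC_n\to\infty$, which for nested trees is the big bang condition;
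\item[(b)] some estimator is consistent at every $\rho\in\Theta$;
\item[(c)] $\hat\rho_n$ is consistent at every $\rho\in\Theta$.
\end{itemize}
\end{theorem}

For our main result, we fix a chart around the true state $\rho$. If $U$ is not a subset of $\RR^d$, we extend the coordinates from a neighbourhood of $\rho$ to a bounded measurable map on $\Theta$ in any way.

\begin{theorem}\label{thm:main}
Assume $(B_1)$ and $(B_2)$. Let $\T_n$ be trees of height at most $h$ with $\cC_n\to\infty$, and let $\rho$ be an interior point of $\Theta$. Then $I_n=I_n(\rho)$ satisfies $c\,\cC_n\Id\le I_n\le C\,\cC_n\Id$, and the following hold under $P_\rho$.
\begin{itemize}
\item[(i)] \emph{Local asymptotic normality.} We have $I_n^{-1/2}S_n(\rho)\Rightarrow\cN(0,\Id)$ and, for every $D>0$,
\[
\sup_{|x-\rho|\le D\sqrt{R_n}}R_n\,\bigl|\nabla^2\ell_n(x)+I_n\bigr|\to_p0 .
\]
\item[(ii)] \emph{Normality of the MLE.} We have $I_n^{1/2}(\hat\rho_n-\rho)\Rightarrow\cN(0,\Id)$, with convergence of all moments. The convergence in law persists if $I_n$ is replaced by $-\nabla^2\ell_n(\hat\rho_n)$.
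\item[(iii)] \emph{Wilks' theorem.} We have $2[\ell_n(\hat\rho_n)-\ell_n(\rho)]\Rightarrow\chi^2_d$.
\item[(iv)] \emph{Bernstein--von Mises theorem.} Take a prior on $\Theta$ with a bounded density that is continuous and positive at $\rho$. The total variation distance between the posterior and $\cN(\hat\rho_n,I_n^{-1})$ tends to zero in probability.
\item[(v)] \emph{Efficiency.} Every sequence of estimators $\tilde\rho_n$ satisfies
\[
\lim_{D\to\infty}\ \liminf_{n\to\infty}\ \sup_{|x-\rho|\le D\sqrt{R_n}}\E_x\bigl|I_n^{1/2}(\tilde\rho_n-x)\bigr|^2\ge d .
\]
For $\tilde\rho_n=\hat\rho_n$, the supremum converges to $d$ for every $D$.
\end{itemize}
\end{theorem}

The proofs occupy four subsections. Section \ref{sec:nec} bounds the derivatives of the likelihood and shows that (b) implies (a). Section \ref{sec:suf} bounds the tails of the MLE and shows that (a) implies (c). Section \ref{sec:lan}, the core of the paper, proves (i). Section \ref{sec:lim} deduces (ii)--(v). We usually drop the index $n$.

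\subsection{Necessary condition}\label{sec:nec}

\begin{lemma}\label{lem:der}
Assume $(B_1)$. For all $k\ge1$ and $p<\infty$, every tree, and all $x$ in a compact subset of a chart of $U$,
\[
\bigl\|\nabla^kL(x)/L(x)\bigr\|_{L^p(P_x)}\le C\,\cC^{k/2}.
\]
\end{lemma}

\begin{proof}
We displace the root by $\delta$ and let the displacement fade along the tree at the rate set by the voltage. A cutoff removes the displacement before the trait leaves a small ball.

Choose $r>0$, uniformly in $x$, so that the closed ball of radius $3r$ about $x$ lies in the chart. Let $\pi$ map $\RR^d$ smoothly into this ball, have bounded derivatives, and be the identity on the ball of radius $2r$. Replace $b,\sigma$ by $b\circ\pi,\sigma\circ\pi$. Let $\bar X$ solve the resulting equation along the tree, starting from $x$. List the edges so that each comes after its parent, and lay them end to end. The driving noises then form one Brownian motion $B$, and integrals $\int_\T\cdot\,dB$ are ordinary It\^o integrals.

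\medskip\noindent\emph{Step 1: the cutoff.}
Put $q(z)=1-|z-x|^2/r^2$. Along each lineage, define
\[
A_t=\int_0^t\bigl(q(\bar X_s)^{-2}-1\bigr)\,ds,\qquad \psi_t=(1-A_t)_+ ,
\]
with $A_t=\infty$ once $q(\bar X)$ has reached zero. The generator applied to $q^{-m}$ is at most $c_mq^{-m-2}$. Hence $q(\bar X_t)^{-m}e^{-c_m(A_t+t)}$ is a nonnegative local supermartingale up to that time. Stopping when $q$ reaches $1/j$ shows that this happens by time $h$, with $A\le1$, with probability at most $j^{-m}e^{c_m(1+h)}$. So $\psi$ vanishes before $\bar X$ leaves the ball of radius $r$. Fatou's lemma also gives
\[
\E\bigl[q(\bar X_t)^{-m};\,A_t<1\bigr]\le e^{c_m(1+h)}\qquad(t\le h),
\]
and therefore $\|\psi_t'\|_p\le C$. Set $\chi=\varphi\psi$. This adapted process is absolutely continuous and decreases from $1$ at the root to $0$ at the leaves. Since $\varphi\le h|\varphi'|$ by \eqref{ohm},
\begin{equation}\label{chi}
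\|\chi'(\gamma)\|_p\le C|\varphi'(\gamma)| .
\end{equation}

\medskip\noindent\emph{Step 2: the displaced process.}
Let $H^\delta$ start from $\delta$ at the root and solve
\[
dH=\frac{b(\bar X+\chi H)-b(\bar X)}{\chi}\,dt+\frac{\sigma(\bar X+\chi H)-\sigma(\bar X)}{\chi}\,dB ,
\]
where the quotients are read as directional derivatives when $\chi=0$. The coefficients vanish at $H=0$, and their derivatives in $H$ of each positive order are bounded. By the standard theory of dependence on initial values \citep[Section 2.8]{krylov}, $H^\delta$ is smooth in $\delta$ in every $L^p$. The bounds on its derivatives are uniform over depths at most $h$. Moreover, $H^0=0$, and the supremum of $|H^\delta|$ along a lineage is $O(|\delta|)$ in every $L^p$.

The process $X^\delta=\bar X+\chi H^\delta$ starts from $x+\delta$ and satisfies
\[
dX^\delta=b(X^\delta)\,dt+\sigma(X^\delta)(dB+w^\delta dt),\qquad w^\delta=\chi'\,\sigma(X^\delta)^{-1}H^\delta .
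\]
Define
\[
\lambda(\delta)=-\int_\T w^\delta\cdot dB-\frac12\int_\T|w^\delta|^2 .
\]
This is smooth in $\delta$ in every $L^p$, and $\lambda(0)=0$. Apply the Burkholder and Minkowski inequalities with \eqref{chi} and \eqref{energy}. At $\delta=0$, each derivative of the first integral has $L^p$ norm at most $C\cC^{1/2}$. The first derivatives of the second integral vanish, and its higher derivatives have norm at most $C\cC$. As $\cC\ge1/h$,
\begin{equation}\label{lam}
\|\partial^\alpha\lambda(0)\|_p\le C\,\cC^{|\alpha|/2}.
\end{equation}

\medskip\noindent\emph{Step 3: change of measure.}
In this step, the constants in $O(\cdot)$ may depend on the tree. Let $\tau$ be the first time, on the concatenated time axis, at which $|H^\delta|$ reaches $r$ or $\int|w^\delta|^2$ reaches $1$. Let $\cE$ be the event that neither happens. Markov's inequality gives $\Pr(\cE^c)=O(|\delta|^j)$ for every $j$.

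Change the measure by the density $e^{\lambda(\delta)}$, with both integrals stopped at $\tau$. This density has second moment at most $e$. By Girsanov's theorem, $X^\delta$ now solves the equation with coefficients $b,\sigma$ up to $\tau$. While $\chi>0$ and $\tau$ has not occurred, $X^\delta$ lies in the ball of radius $2r$, where these are the true coefficients. Follow $X^\delta$ on each edge until $\chi$ vanishes or $\tau$ occurs, and continue with the true dynamics and fresh randomness. By the strong Markov property, applied one edge at a time, the resulting leaf values have law $P_{x+\delta}$.

For $\delta=0$, this construction defines $\Y$ with law $P_x$. On $\cE$, the constructions for $\delta$ and for $0$ switch at the same points and in the same states, because $X^\delta=\bar X$ where $\chi=0$. By the Cauchy--Schwarz inequality, $\cE^c$ has probability $O(|\delta|^j)$ under the new measure too. Hence, for every $j$,
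\[
\Bigl\|\frac{L(x+\delta)}{L(x)}-\E\bigl[e^{\lambda(\delta)}1_\cE\mid\Y\bigr]\Bigr\|_1=O(|\delta|^j).
\]

We have $|e^\lambda-\sum_{j\le k}\lambda^j/j!|\le|\lambda|^{k+1}(1+e^\lambda)$, and $e^{\lambda(\delta)}1_\cE$ is bounded in $L^2$. Therefore
\[
e^{\lambda(\delta)}1_\cE=\sum_{|\alpha|\le k}M_\alpha\frac{\delta^\alpha}{\alpha!}+O(|\delta|^{k+1})\quad\text{in }L^1,
\]
where $M_\alpha$ is a sum of products of derivatives of $\lambda$ at $0$ whose orders add up to $|\alpha|$. By \eqref{lam} and H\"older's inequality, $\|M_\alpha\|_p\le C\cC^{|\alpha|/2}$. The ratio $L(x+\delta)/L(x)$ also has an almost sure Taylor expansion, and the coefficients of an expansion in probability are unique. Thus
\begin{equation}\label{bismut}
\partial^\alpha L(x)/L(x)=\E[M_\alpha\mid\Y],
\end{equation}
and Jensen's inequality completes the proof.
\end{proof}

Lemma \ref{lem:der} gives $\dTV(P_x,P_{x'})\le C\cC^{1/2}|x-x'|$ on a small ball inside $\Theta$. If $\cC_n$ is bounded along a subsequence, there are two distinct points of $\Theta$ whose laws stay within total variation distance $1/2$ along it. No estimator is consistent at both. Hence (b) implies (a).

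We will combine the lemma with the Sobolev inequality on a cube $\mathcal Q$ of side $s$:
\begin{equation}\label{sobolev}
\sup_{\mathcal Q}|f|\le C\sum_{j=0}^d s^{j-d}\int_{\mathcal Q}|\nabla^jf| .
\end{equation}
In particular, $\int\sup_{\mathcal Q}|\nabla^kL|\,dy<\infty$. We may therefore differentiate $\E_xf(\Y)$ under the integral sign whenever $f$ is bounded.

\subsection{Sufficient condition}\label{sec:suf}

\begin{lemma}\label{lem:lin}
Let $p\ge2$ and $X_0=x$. Suppose that $N(t,X_t)$ is a martingale for $t\le h$ and that $\|N(t,X_t)-N(0,x)\|_p\le\kappa\sqrt t$. Let $t_j$ be the depth of leaf $j$. Then $G=\sum_j\theta_jN(t_j,Y_j)$ satisfies
\[
\E_xG=N(0,x),\qquad \|G-N(0,x)\|_p\le C_p\,\kappa\sqrt R .
\]
\end{lemma}

\begin{proof}
Let $\Delta_e$ be the increment of $N$ along the edge $e$. Then $G-N(0,x)=\sum_e\theta_e\Delta_e$ is a sum of martingale differences. Its square function is
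\[
\sum_e\theta_e^2|\Delta_e|^2=\sum_j\theta_j\sum_{e\text{ above }j}\theta_e|\Delta_e|^2 .
\]
Fix $j$. Let $e_1,\dots,e_m$ be the edges from the root to $j$, ending at depths $s_1<\dots<s_m$. Put $\beta_l=\theta_{e_l}-\theta_{e_{l+1}}\ge0$, with $\theta_{e_{m+1}}=0$. The inner sum equals $\sum_l\beta_l\sum_{k\le l}|\Delta_{e_k}|^2$. By Burkholder's inequality along the path and \eqref{energy}, its $L^{p/2}$ norm is at most
\[
C_p\kappa^2\sum_l\beta_ls_l=C_p\kappa^2R .
\]
Average over $j$ and apply Burkholder's inequality to the whole sum.
\end{proof}

Take $N(t,\cdot)=Q_{h+1-t}g$, with $g$ bounded and vector valued, and put $F=Q_{h+1}g$. This $N$ is bounded everywhere and smooth on $[0,h]\times U$. The process leaves a fixed ball about its starting point by time $t$ with probability $O(t^{p/2})$. Hence, uniformly for $x$ in compact subsets of $U$,
\begin{equation}\label{G}
\E_xG=F(x),\qquad \|G-F(x)\|_p\le C\sqrt R .
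\end{equation}

Let $\Theta'\subset U$ be a compact neighbourhood of $\Theta$, and fix a Riemannian distance on $U$. By $(B_2)$ and compactness, finitely many components of $g$ make $\nabla F$ injective throughout $\Theta'$. These components separate nearby points, and finitely many more separate the remaining pairs. We fix such a $g$. Then
\begin{equation}\label{bilip}
|F(x)-F(x')|\ge c_1\dist(x,x')\qquad(x,x'\in\Theta').
\end{equation}
Since $\nabla F(x)=\E_x[(G-F(x))S(x)^\top]$, the Cauchy--Schwarz inequality gives $|\nabla F(x)v|^2\le CR\,v^\top I(x)v$. Together with Lemma \ref{lem:der}, this shows that for every tree and every $x\in\Theta'$,
\begin{equation}\label{info}
c\,\cC\,\Id\le I(x)\le C\,\cC\,\Id .
\end{equation}

\begin{lemma}\label{lem:tail}
Assume $(B_1)$ and $(B_2)$. There are $R_0,D_0>0$ with the following property. Let $R\le R_0$, $D\ge D_0$ and $x_0\in\Theta$, and put $\Theta_D=\{x\in\Theta:\dist(x,x_0)\ge D\sqrt R\}$. There is an event $\cE$ such that, for every $k$,
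\[
P_{x_0}(\cE^c)+\E_{x_0}\Bigl[1_\cE\sup_{\Theta_D}\frac{L(x)}{L(x_0)}\Bigr]+R^{-d/2}\,\E_{x_0}\Bigl[1_\cE\int_{\Theta_D}\frac{L(x)}{L(x_0)}\,dx\Bigr]\le C_kD^{-k}.
\]
\end{lemma}

\begin{proof}
Let $\cE=\{|G-F(x_0)|\le c_1D\sqrt R/4\}$ and take $p>2d$. By \eqref{G}, $P_{x_0}(\cE^c)\le CD^{-p}$. If $x\in\Theta'$ and $\dist(x,x_0)\ge D\sqrt R/2$, then \eqref{bilip} and \eqref{G} give
\[
P_x(\cE)\le C\bigl(\sqrt R/\dist(x,x_0)\bigr)^p .
\]
Integrating in $x$ bounds the third term by $CD^{d-p}$.

For the second term, cover $\Theta_D$ by grid cubes of side $\sqrt R$ taken from finitely many fixed charts. For suitable $R_0$ and $D_0$, these cubes lie in $\Theta'$ and at distance at least $D\sqrt R/2$ from $x_0$. By Lemma \ref{lem:der} and the Cauchy--Schwarz inequality,
\[
\int_\cE R^{j/2}|\nabla^jL(x;y)|\,dy\le C\,P_x(\cE)^{1/2}.
\]
Summing \eqref{sobolev} over the cubes bounds the second term by $CR^{-d/2}\int P_x(\cE)^{1/2}dx$, with the integral taken over their union. This is at most $CD^{d-p/2}$, and $p$ is arbitrary.
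\end{proof}

If $\hat\rho\in\Theta_D$, then $\sup_{\Theta_D}L\ge L(x_0)$. Markov's inequality therefore gives, for $R\le R_0$ and $D\ge D_0$,
\begin{equation}\label{tail}
\sup_{x\in\Theta}P_x\bigl(\dist(\hat\rho,x)\ge D\sqrt R\bigr)\le C_kD^{-k}.
\end{equation}
Thus (a) implies (c). Since (c) implies (b), Theorem \ref{thm:cons} is proved.

\subsection{Local asymptotic normality}\label{sec:lan}

We now prove Theorem \ref{thm:main}(i). After an affine change of coordinates, $\rho=0$ and $\sigma(0)=\Id$. In Steps 1--5, we fix $\eta\in(0,1)$ and $D\ge1$ and consider root states $|x|\le D\sqrt R$. Constants depend on $\eta$ or $D$ only when a subscript says so.

\medskip\noindent\emph{Step 1: trunk and twigs.}
Move down each lineage and stop at the first point $\gamma$ at which
\[
\cC_\gamma\,(R+|\gamma|)\le\eta^{16}\qquad\text{or}\qquad\varphi(\gamma)=\eta .
\]
Such a first point exists, since $\cC_\gamma(R+|\gamma|)$ increases along each edge and $\varphi$ decreases continuously to zero. Let $\gamma_i$ be the stopping points. We call $\T_{\gamma_i}$ a \emph{twig} and write $\cC_i$ for its conductance. A twig is \emph{light} if the first condition holds at $\gamma_i$, and \emph{heavy} otherwise. The part of the tree above the stopping points is the \emph{trunk}, which may consist of the root alone. By \eqref{ohm}, $\cC_i\le\cC\theta(\gamma_i)/\eta$. Hence, for $\gamma$ on the trunk,
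\begin{equation}\label{sumC}
\sum_{i\text{ below }\gamma}\cC_i\le\frac{\cC\,\theta(\gamma)}{\eta},\qquad \sum_i\cC_i\le\frac{\cC}{\eta}.
\end{equation}

On the trunk, $-\varphi'/\varphi=\cC_\gamma>\eta^{16}/(R+|\gamma|)$. Integration gives $\eta\le\varphi(\gamma)\le(1+|\gamma|/R)^{-\eta^{16}}$, so $|\gamma|\le C_\eta R$. It follows that $\theta(\gamma)=R\,\cC_\gamma\varphi(\gamma)\ge c_\eta$ on the trunk. The flows through points none of which descends from another sum to at most one. The trunk is therefore a union of at most $C_\eta$ paths from the root, each of length at most $C_\eta R$.

\medskip\noindent\emph{Step 2: a Brownian trunk.}
Take $\pi$ as in the proof of Lemma \ref{lem:der}, centred at $0$ and with image in $\Theta$. For $z\in\RR^d$, let $L_i(z)$ be the likelihood of twig $i$ with root state $\pi(z)$, and let $S_i(z)=\nabla\log L_i(z)$. By the chain rule and $\cC_i\ge1/h$, the bounds of Lemma \ref{lem:der} hold for $L_i$ uniformly in $z\in\RR^d$.

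Let $B_\gamma$ be a standard Brownian motion indexed by the trunk, and put $\xi_i=x+B_{\gamma_i}$. Let $\tilde P_x$ be the model in which, given $B$, the twigs are independent with densities $L_i(\xi_i)$. We claim that the laws of $\Y$ satisfy
\begin{equation}\label{tv}
\sup_{|x|\le D\sqrt R}\dTV(P_x,\tilde P_x)\to0 .
\end{equation}
Let $\bar X$ start from $x$ and solve the equation with coefficients $b\circ\pi,\sigma\circ\pi$ on the trunk, driven by $B$. By Step 1, with probability tending to one it stays in the ball of radius $2r$, where it agrees with the true process. Since $\sigma(0)=\Id$, It\^o's isometry gives $\E|\bar X_{\gamma_i}-\xi_i|^2\le C_{\eta,D}R^2$. The squared Hellinger distance is subadditive over products. By Lemma \ref{lem:der}, its value between $\prod_iL_i(\bar X_{\gamma_i})$ and $\prod_iL_i(\xi_i)$ is at most $C\sum_i\cC_i|\bar X_{\gamma_i}-\xi_i|^2$. By \eqref{sumC}, this has expectation at most $C_{\eta,D}R$, which proves \eqref{tv}.

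\medskip\noindent\emph{Step 3: a matrix network and its score.}
For a light twig, let $J_i$ be its Fisher information at $0$. For a heavy twig, let $J_i=\cC_i\Id$. Define symmetric matrices $K_\gamma$ on the trunk from the bottom up. Start with $J_i$ at $\gamma_i$, add the matrices of the branches that meet at a node, and replace a matrix $J$ by $(J^{-1}+t\,\Id)^{-1}$ on moving up a distance $t$. Write $K$ for the value at the root. These are the parallel and series laws, so \eqref{info} and induction give
\begin{equation}\label{K}
c_0\,\cC_\gamma\Id\le K_\gamma\le C\,\cC_\gamma\Id,\qquad c_0\,\cC\,\Id\le K\le C\,\cC\,\Id,
\end{equation}
for a constant $c_0\in(0,1]$.

Let $\Phi$ be the continuous matrix function on the trunk with $\Phi=\Id$ at the root and $\Phi'=-K_\gamma\Phi$. Write $\Phi_i=\Phi(\gamma_i)$. Since $K_\gamma\ge0$, each $\Phi(\gamma)$ is a contraction. Since $K_\gamma'=K_\gamma^2$, the product $K_\gamma\Phi(\gamma)$ is constant along edges. It is also additive at nodes, so
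\begin{equation}\label{kirchhoff}
K_\gamma\Phi(\gamma)=\sum_{i\text{ below }\gamma}J_i\Phi_i,\qquad K=\sum_i\Phi_i^\top J_i .
\end{equation}
The energy $\epsilon(\gamma)=\tr(\Phi^\top K_\gamma\Phi)$ is additive at nodes, and along edges
\[
\epsilon'=-|K_\gamma\Phi|^2\le-c_0\,\cC_\gamma\,\epsilon .
\]
As $\varphi'=-\cC_\gamma\varphi$, the ratio $\epsilon/\varphi^{c_0}$ does not increase along edges. Heavy twigs are attached where $\varphi=\eta$. We obtain
\begin{equation}\label{heavy}
\int_{\rm trunk}|K_\gamma\Phi|^2+\sum_i\tr(\Phi_i^\top J_i\Phi_i)=\tr K,\qquad \sum_{i\text{ heavy}}\cC_i|\Phi_i|^2\le C\eta^{c_0}\cC .
\end{equation}

Now define
\[
M=\int_{\rm trunk}(K_\gamma\Phi)^\top dB+\sum_i\Phi_i^\top S_i(\xi_i)=\sum_i\Phi_i^\top\bigl[J_iB_{\gamma_i}+S_i(\xi_i)\bigr],
\]
where the second form comes from \eqref{kirchhoff}. The terms of the first form are orthogonal, so $\tilde\E_x|M|^2\le C\cC$ by \eqref{heavy}. The variable $M$ acts as a score: for every bounded $f$,
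\begin{equation}\label{score}
\nabla_x\tilde\E_xf(\Y)=\tilde\E_x[f(\Y)M].
\end{equation}
Indeed, write $\tilde\E_x[f\mid B]=\bar f((\xi_i)_i)$, where $\bar f$ is smooth with bounded derivatives. The left side of \eqref{score} is $\sum_i\E\nabla_i\bar f$. The twig scores contribute $\sum_i\Phi_i^\top\E\nabla_i\bar f$ to the right side. The integral of $K_\gamma\Phi$ from the root to $\gamma_i$ is $\Id-\Phi_i$. By Gaussian integration by parts, the stochastic integral therefore contributes $\sum_i(\Id-\Phi_i)^\top\E\nabla_i\bar f$, and \eqref{score} follows.

\medskip\noindent\emph{Step 4: a statistic for each twig.}
The variable $M$ depends on the unobserved trunk. We will approximate it by a function of the leaves. Let $F^\dagger$ be a left inverse of $\nabla F(0)$, and let $G_i$ be the statistic in \eqref{G} for twig $i$. Define the bounded statistics
\[
g_i=\begin{cases}S_i(0)\,1\{|S_i(0)|\le\eta^{-2}\cC_i^{1/2}\}&\text{if twig $i$ is light},\\[2pt]
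\cC_i\,F^\dagger\,(G_i-F(0))&\text{if twig $i$ is heavy}.\end{cases}
\]
Let $m_i(z)$ be the mean of $g_i$ under $L_i(z)$. Put
\[
r_i(z)=m_i(z)-J_iz,\qquad \varepsilon_i=g_i-m_i(\xi_i)-S_i(\xi_i).
\]
We claim that, once $n$ is large enough in terms of $\eta$ and $D$,
\begin{equation}\label{twig}
\|\nabla r_i(\xi_i)\|_2\le C_D\,\eta^4\cC_i\ \text{ for all }i,\qquad \sum_i|\Phi_i|^2\,\tilde\E_x|\varepsilon_i|^2\le C_D\,\eta^{c_0}\cC .
\end{equation}

Consider a light twig. The stopping rule gives $\|\xi_i\|_2\le C_D(R+|\gamma_i|)^{1/2}\le C_D\eta^8\cC_i^{-1/2}$. Set
\[
q_i(z)=\int|g_i-S_i(z)|^2L_i(z)\,dy=\int\Bigl(|g_i|^2L_i-2g_i\cdot\nabla L_i+\frac{|\nabla L_i|^2}{L_i}\Bigr)dy .
\]
Both $|\nabla r_i(0)|$ and $q_i(0)$ are at most $\E_0[|S_i(0)|^2;\,|S_i(0)|>\eta^{-2}\cC_i^{1/2}]$. By the fourth moment bound of Lemma \ref{lem:der}, this is at most $C\eta^4\cC_i$. The same lemma and the bound on $|g_i|$ give, for all $z$,
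\[
|\nabla^2r_i(z)|\le C\eta^{-2}\cC_i^{3/2},\qquad |q_i(z)-q_i(0)|\le C\eta^{-4}\cC_i^{3/2}|z| .
\]
For the second inequality, differentiate the integrand of $q_i$ along the segment from $0$ to $z$ and use Fubini's theorem. Substituting $z=\xi_i$ proves the first bound in \eqref{twig}. Given $B$, the variable $\varepsilon_i$ is the centred version of $g_i-S_i(\xi_i)$, so $\tilde\E_x|\varepsilon_i|^2\le\E q_i(\xi_i)\le C_D\eta^4\cC_i$. By \eqref{sumC}, the light twigs contribute at most $C_D\eta^3\cC$ to the sum in \eqref{twig}.

For a heavy twig, $m_i(z)=\cC_iF^\dagger(F(\pi(z))-F(0))$. Thus $|\nabla r_i(z)|\le C\cC_i|z|$. Since $\|\xi_i\|_2\le C_{\eta,D}\sqrt R\to0$, the first bound in \eqref{twig} holds for large $n$. Also $\tilde\E_x|\varepsilon_i|^2\le C\cC_i$, by \eqref{G} and Lemma \ref{lem:der}. By \eqref{heavy}, the heavy twigs contribute at most $C\eta^{c_0}\cC$ to the sum. This proves \eqref{twig}.

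\medskip\noindent\emph{Step 5: the score is almost observable.}
Put
\[
W=\sum_i\Phi_i^\top r_i(\xi_i),\qquad Z=\sum_i\Phi_i^\top g_i-\tilde\E_0W .
\]
The statistic $Z$ is a bounded function of $\Y$ and does not depend on $x$. By \eqref{kirchhoff},
\[
Z-Kx-M=\sum_i\Phi_i^\top\varepsilon_i+(W-\tilde\E_xW)+(\tilde\E_xW-\tilde\E_0W).
\]
Given $B$, the $\varepsilon_i$ are independent and centred. So \eqref{twig} bounds the second moment of the first term by $C_D\eta^{c_0}\cC$. For the second term, apply the Gaussian Poincar\'e inequality to the increments of $B$. With \eqref{twig}, \eqref{sumC} and \eqref{energy}, it gives
\[
\tilde\E_x|W-\tilde\E_xW|^2\le\int_{\rm trunk}\Bigl\|\sum_{i\text{ below }\gamma}\Phi_i^\top\nabla r_i(\xi_i)\Bigr\|_2^2\le C_D\,\eta^6\cC^2\int_\T\theta^2=C_D\,\eta^6\cC .
\]
Finally, $|\nabla_x\tilde\E_xW|\le C_D\eta^3\cC$ by \eqref{twig} and \eqref{sumC}. The third term is therefore at most $C_D\eta^3\cC^{1/2}$. Altogether, for large $n$,
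\[
\sup_{|x|\le D\sqrt R}R\,\tilde\E_x|Z-Kx-M|^2\le C_D\,\eta^{c_0}.
\]
By a diagonal argument, we can let $\eta=\eta_n\to0$ so slowly that, for every fixed $D$,
\begin{equation}\label{key}
\sup_{|x|\le D\sqrt R}\Bigl\{\dTV(P_x,\tilde P_x)+R\,\tilde\E_x|Z-Kx-M|^2\Bigr\}\to0 .
\end{equation}

\medskip\noindent\emph{Step 6: the likelihood ratio.}
Put $\bar Z=\sqrt R\,Z$ and $\bar K=RK$, and define
\[
\Lambda(u)=\frac{L(u\sqrt R)}{L(0)},\qquad \Lambda^*(u)=\exp\Bigl(u\cdot\bar Z-\frac12u^\top\bar Ku\Bigr).
\]
By \eqref{K}, the eigenvalues of $\bar K$ stay in a compact subset of $(0,\infty)$. By \eqref{key} and the bound on $M$, the statistic $\bar Z$ is tight under $P_{u\sqrt R}$ for each fixed $u$.

Fix $u\in\RR^d$ and $A>0$. Let $f$ be a function of $\Y$ with $|f|\le1$ that vanishes outside $\cE_A=\{|u\cdot\bar Z|\le A\}$. For $s\in[0,1]$ and $x=su\sqrt R$, identity \eqref{score} gives
\[
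\frac{d}{ds}\,\tilde\E_{x}\Bigl[\frac{f}{\Lambda^*(su)}\Bigr]=\sqrt R\;\tilde\E_x\Bigl[\frac{f}{\Lambda^*(su)}\;u\cdot(M-Z+Kx)\Bigr].
\]
On $\cE_A$, $\Lambda^*(su)$ is bounded above and away from zero. By \eqref{key}, the right side tends to zero uniformly in $s$ and $f$. Integrate over $s$, use \eqref{key} to replace $\tilde P$ by $P$, and take the supremum over $f$. The result is
\begin{equation}\label{LR}
\E_0\bigl[\,|\Lambda(u)/\Lambda^*(u)-1|;\ \cE_A\bigr]\to0 .
\end{equation}
Tightness under $P_0$ now gives $\Lambda(u)-\Lambda^*(u)\to_p0$.

Take a subsequence along which $\bar K\to K_\infty$ and $\bar Z\Rightarrow Z_\infty$ under $P_0$. By \eqref{LR}, we have $\E_0[\Lambda^*(u);\cE_A]-P_{u\sqrt R}(\cE_A)\to0$. Pass to the limit in $n$, and then let $A\to\infty$ through continuity points of the law of $|u\cdot Z_\infty|$. Tightness under $P_{u\sqrt R}$ yields
\[
\E e^{u\cdot Z_\infty}=e^{u^\top K_\infty u/2}\qquad\text{for every }u .
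\]
Hence $Z_\infty\sim\cN(0,K_\infty)$.

\medskip\noindent\emph{Step 7: derivatives.}
Lemma \ref{lem:der} gives $\E_0|\nabla^k\Lambda(u)|\le C$ for every $k$, locally uniformly in $u$. By \eqref{sobolev}, the $C^3$ norm of $\Lambda$ on any fixed cube is bounded in probability. The same is true of $\Lambda^*$. By the Arzel\`a--Ascoli theorem, $\Lambda-\Lambda^*$ is tight in $C^2$ on the cube. It tends to zero in probability at each point, so it does so in $C^2$. On the cube, $\Lambda^*$ is bounded away from zero in probability, so we may take logarithms:
\begin{equation}\label{C2}
\sqrt R\,S(0)-\bar Z\to_p0,\qquad \sup_{|u|\le D}\bigl|R\,\nabla^2\ell(u\sqrt R)+\bar K\bigr|\to_p0 .
\end{equation}
The fourth moments of $\sqrt R\,S(0)$ are bounded. Its covariance $RI(0)$ therefore converges to $K_\infty$ along each of the subsequences above. Every subsequence contains such a subsequence, so
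\begin{equation}\label{IK}
R\,(I(0)-K)\to0 .
\end{equation}
Step 6, \eqref{C2} and \eqref{IK} prove Theorem \ref{thm:main}(i).\qed

\subsection{Limit laws and efficiency}\label{sec:lim}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)--(v)]
Put $\Delta=I_n^{-1/2}S(\rho)$. By (i) and Taylor's formula, uniformly for bounded $u$,
\begin{equation}\label{LAN}
\ell(\rho+I_n^{-1/2}u)-\ell(\rho)=u\cdot\Delta-\tfrac12|u|^2+o_p(1),\qquad\Delta\Rightarrow\cN(0,\Id).
\end{equation}
By \eqref{tail} and \eqref{info}, every moment of $\hat u=I_n^{1/2}(\hat\rho_n-\rho)$ is bounded. Comparing \eqref{LAN} at $u=\hat u$ and $u=\Delta$ gives $\hat u-\Delta\to_p0$. This proves (iii) and the first part of (ii). The statement about the observed information follows from (i).

For (iv), consider the posterior of $u=I_n^{1/2}(x-\rho)$. On $\{|u|\le D\}$, its density is proportional to $e^{-|u-\Delta|^2/2}(1+o_p(1))$, uniformly in $u$. By \eqref{LAN}, the integral of $R^{-d/2}L(x)/L(\rho)$ against the prior is bounded away from zero in probability. By the third term in Lemma \ref{lem:tail}, the posterior mass of $\{|u|>D\}$ tends to zero in probability as first $n\to\infty$ and then $D\to\infty$. The posterior is therefore close to $\cN(\Delta,\Id)$ in total variation, and hence to $\cN(\hat u,\Id)$.

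The H\'ajek--Le Cam local asymptotic minimax theorem \citep[Theorem 3.11.5]{vdvw} states the following under \eqref{LAN}. For any estimators of $u$, the supremum over finite sets of values of $u$ of the limit inferior of the maximal quadratic risk is at least $d$. This is the lower bound in (v). Now let $|x_n-\rho|\le D\sqrt{R_n}$. Le Cam's third lemma gives $I_n^{1/2}(\hat\rho_n-x_n)\Rightarrow\cN(0,\Id)$ under $P_{x_n}$. Since \eqref{tail} is uniform in $x$, the second moments converge to $d$.
\end{proof}

\section{Applications}\label{sec:app}

We first verify $(B_2)$ for general classes of diffusions. We then remove the compactness restriction for the models of \citet{vu}, and finally compute the asymptotic variance on two families of trees.

\subsection{Reversible diffusions and diffusions on closed manifolds}

\begin{proposition}\label{prop:B2}
Assume $(B_1)$. Suppose that $\nu$ has a positive continuous density in the charts of $U$ and that $(Q_t)$ is an analytic semigroup on $L^2(\nu)$. Then $(B_2)$ holds.
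\end{proposition}

\begin{proof}
For $s>0$ and $x\in U$, interior parabolic estimates show that $f\mapsto Q_sf(x)$ and $f\mapsto\nabla Q_sf(x)$ are bounded on $L^2(\nu)$. Let $g$ be smooth with compact support in $U$. Writing $Q_tg=Q_sQ_{t-s}g$, we see that $Q_tg(x)$ and $\nabla Q_tg(x)$ are real analytic in $t>0$.

If $Q_{h+1}(x,\cdot)=Q_{h+1}(x',\cdot)$, then $Q_tg(x)=Q_tg(x')$ for $t\ge h+1$, and hence for all $t>0$. Letting $t\to0$ gives $g(x)=g(x')$ for every such $g$, so $x=x'$. In the same way, if $v\cdot\nabla Q_{h+1}f(x)=0$ for all bounded $f$, then $v\cdot\nabla Q_tg(x)=0$ for all $t>0$. Inside $U$, the solution $Q_tg$ is smooth up to $t=0$. Thus $v\cdot\nabla g(x)=0$ for every such $g$, and $v=0$.
\end{proof}

The semigroup is analytic whenever $X$ is reversible with respect to $\nu$, by the spectral theorem. This covers, for example, a trait moving in a smooth adaptive landscape between reflecting bounds \citep{boucher}. It is also analytic for every smooth elliptic diffusion on a closed manifold, such as a sphere. For a nondegenerate multivariate OU process, reversible or not, $(B_2)$ is immediate, because the mean of the Gaussian transition law is an invertible affine function of $x$.

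\subsection{The OU, RBM, BBM and CIR models}

The OU and CIR processes have drift $\alpha(\mu-x)$ with $\alpha>0$, and diffusion coefficients $\sigma$ and $\sigma\sqrt x$ respectively. For CIR we assume $\mu>0$, but we allow the process to reach zero. The RBM and BBM processes are Brownian motions with variance $\sigma^2$, reflected on $[0,\infty)$ and $[0,1]$. Let $U$ be the interior of the state space $\cS$. All four processes are reversible, so $(B_1)$ and $(B_2)$ hold.

\begin{theorem}\label{thm:four}
Consider one of these four models on trees of height at most $h$, and maximize the likelihood over all of $\cS$. The MLE is consistent at every $\rho\in\cS$, including boundary points, if and only if $\cC_n\to\infty$. In that case, for $\rho\in U$, it has the limit laws in Theorem \ref{thm:main}(ii) and (iii). Moreover, (iv) holds for every proper prior on $\cS$ that has a positive continuous density near $\rho$.
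\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{thm:cons}. For the rest, we show that for $\rho\in\cS$ and $\varepsilon>0$,
\begin{equation}\label{global}
\sup_{x\in\mathcal O}L(x)/L(\rho)=O_p(R^{3/2}),\qquad\text{where }\mathcal O=\{x\in\cS:|x-\rho|\ge\varepsilon\}.
\end{equation}
In these models $L$ is continuous on $\cS$. So \eqref{global} implies that, with probability tending to one, a maximizer exists and all maximizers lie within $\varepsilon$ of $\rho$. For $\rho\in U$, it also implies that the posterior mass of $\mathcal O$ is $O_p(R)$. Theorem \ref{thm:main} with $\Theta=[\rho-\varepsilon,\rho+\varepsilon]$ then gives the result.

\medskip\noindent\emph{A global bound on the information.}
The RBM and BBM data are obtained by folding BM data, which have information $\cC/\sigma^2$. The OU data are an affine image of BM data on a tree with longer edges. Transforming the data cannot increase the information, so $I(x)\le\cC/\sigma^2$ in these three models.

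For CIR, we show by induction that $P_x$ is obtained from a Poisson variable of mean $\lambda x$ through a Markov kernel that does not depend on $x$, where $\lambda\le2\cC/\sigma^2$. Put $c_t=2\alpha/[\sigma^2(1-e^{-\alpha t})]$. The noncentral chi-square transition law represents $X_t$ as a gamma variable whose law does not depend on $x$, plus a $\mathrm{Poisson}(c_te^{-\alpha t}x)$ number of independent exponential variables of rate $c_t$. This proves the claim for one edge, since $c_te^{-\alpha t}\le2/(\sigma^2t)$. At a node, independent Poisson variables can be generated from their sum, so the parameters $\lambda$ add.

Now attach an edge of length $t$ above a tree with parameter $\lambda$. A $\mathrm{Poisson}(\lambda X_t)$ variable is a sum of independent contributions from the summands of $X_t$. Each exponential summand makes a nonzero contribution with probability $\lambda/(\lambda+c_t)$. The number of these nonzero contributions is Poisson with mean $\tilde\lambda x$, where
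\[
\frac1{\tilde\lambda}=e^{\alpha t}\Bigl(\frac1\lambda+\frac1{c_t}\Bigr)\ge\frac1\lambda+\frac{\sigma^2t}2 .
\]
Given this number, the law of the sum does not depend on $x$. The series law completes the induction. Hence $I(x)\le\lambda/x\le2\cC/(\sigma^2x)$.

\medskip\noindent\emph{A global test.}
Following \citet{vu}, let $\zeta(x)=x$ for OU and CIR, $\zeta(x)=x^2$ for RBM, and $\zeta(x)=\cos(\pi x)$ for BBM. They show that $Q_t\zeta=u(t)\zeta+v(t)$ for explicit smooth functions $u>0$ and $v$. Thus $N(t,z)=(\zeta(z)-v(t))/u(t)$ defines a martingale. It\^o's formula and Burkholder's inequality give the hypothesis of Lemma \ref{lem:lin} for $p=8$. We may take $\kappa=C$ for OU and BBM, $\kappa=C(1+x)$ for RBM, and $\kappa=C\sqrt{1+x}$ for CIR.

Let $\cE$ be the event that $|G-\zeta(\rho)|\le\frac12\inf_{x\in\mathcal O}|\zeta(x)-\zeta(\rho)|$. Then $P_\rho(\cE)\to1$ and, for $x\in\mathcal O$,
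\[
P_x(\cE)\le\frac{C\kappa^8R^4}{|\zeta(x)-\zeta(\rho)|^8}\le C_{\rho,\varepsilon}\,R^4(1+|x|)^{-4}.
\]
The set $\mathcal O$ consists of at most two intervals. The supremum of $L$ over $\mathcal O$ is at most the sum of its values at their finite endpoints, plus $\int_{\mathcal O}|\partial_xL|\,dx$. Therefore
\[
\E_\rho\Bigl[1_\cE\sup_{\mathcal O}\frac{L(x)}{L(\rho)}\Bigr]\le C_{\rho,\varepsilon}R^4+\int_{\mathcal O}\sqrt{I(x)\,P_x(\cE)}\,dx\le C_{\rho,\varepsilon}R^{3/2},
\]
which proves \eqref{global}.
\end{proof}

\subsection{The asymptotic variance}

Let $a=\sigma(\rho)\sigma(\rho)^\top$ be the rate of evolution at the root state. If the resistance of the tree is concentrated near the root, the asymptotic variance depends on the model only through $a$.

\begin{theorem}\label{thm:univ}
In the setting of Theorem \ref{thm:main}, suppose that
\begin{equation}\label{conc}
\int_{|\gamma|>s}\theta^2=o(R_n)\qquad\text{for every }s>0 .
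\end{equation}
Then $R_nI_n\to a^{-1}$, and hence $(\one^\top\V_n^{-1}\one)^{1/2}(\hat\rho_n-\rho)\Rightarrow\cN(0,a)$.
\end{theorem}

\begin{proof}
Fix a vector $v$, and let $\partial_vH$ be the derivative of $H^\delta$ at $\delta=0$ in the direction $v$. By \eqref{bismut} and It\^o's isometry,
\[
v^\top I_nv\le\int_\T(\varphi')^2\;\E\bigl[(\chi'/\varphi')^2\,|\sigma(\bar X)^{-1}\partial_vH|^2\bigr].
\]
The expectation is bounded. We have $|\chi'/\varphi'-1|\le1-\psi+h|\psi'|$, and the law of $(\bar X,\psi,\psi',\partial_vH)$ at a given depth does not depend on the tree. As the depth tends to zero, this vector tends to $(\rho,1,0,v)$ in every $L^p$. The expectation therefore tends to $v^\top a^{-1}v$, uniformly over trees. By \eqref{conc}, $\limsup R_n\,v^\top I_nv\le v^\top a^{-1}v$.

For the reverse inequality, take $G$ and $N$ as in \eqref{G} and a left inverse $F^\dagger$ of $\nabla F(\rho)$. Put $\Sigma(t)=\cov(F^\dagger N(t,X_t))$. Then $|\Sigma(t)|\le Ct$, and It\^o's formula up to the exit from a small ball gives $\Sigma(t)=ta+o(t)$ as $t\to0$. In the notation of the proof of Lemma \ref{lem:lin}, where $\beta_l$ and $s_l$ depend on $j$,
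\[
\cov(F^\dagger G)=\sum_j\theta_j\sum_l\beta_l\,\Sigma(s_l),\qquad \sum_j\theta_j\sum_{l:\,s_l>s}\beta_ls_l\le2\int_{|\gamma|>s/2}\theta^2=o(R_n).
\]
Since $\sum_l\beta_ls_l=R_n$, we get $\cov(F^\dagger G)=R_n(a+o(1))$. The Cram\'er--Rao inequality $I_n\ge\cov(F^\dagger G)^{-1}$ completes the proof.
\end{proof}

As an example, consider the symmetric trees of \citet{ane}, with $m$ levels, $k$ children per node, and level $i$ ending at depth $q^{m-i}$. Level $i$ contributes an amount of order $q^{m-i}k^{-i}$ to $R$. Thus \eqref{conc} holds as $m\to\infty$ when $1/k\le q<1$.

Without \eqref{conc}, the model matters. Consider any of the four scalar models on the big bang caterpillar simulated by \citet{vu}. Its leaves have depth $1$, and its internal nodes lie on one path at depths $1/k$ for $2\le k\le n$. Let $J$ be the Fisher information at $\rho\in U$ of a single edge of length $1$. Then
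\begin{equation}\label{cat}
\sqrt n\,(\hat\rho_n-\rho)\Rightarrow\cN\Bigl(0,\ a+\frac{1+\sqrt{1+4aJ}}{2J}\Bigr).
\end{equation}

To prove \eqref{cat}, we compute $K$ and use \eqref{IK}. The conductance below the node at depth $1/k$ is at most $2k$. It is at least $ck$, as one sees by sending equal flows to the $\lceil k/2\rceil$ leaves attached nearest to that node. If $\eta_n\to0$ slowly enough, the trunk is therefore the main path down to a depth of order $1/k_0$, where $k_0\to\infty$ and $n/k_0\to\infty$. The light twigs are the pendant edges along it, and their information tends to $J$. Let $K_k$ be the value of $K_\gamma$ at the node of depth $1/k$, in the original coordinates. Then
\[
K_{k+1}=\Bigl(\frac1{K_k}+\frac{a}{k(k+1)}\Bigr)^{-1}+J+o(1).
\]
By \eqref{K}, $z_k=K_k/k$ stays in a compact subset of $(0,\infty)$, and
\[
z_{k+1}-z_k=\frac{J-z_k-az_k^2+o(1)}{k}.
\]
Since $\sum_{k_0\le k<n}1/k\to\infty$, the value $z_n$ converges to the positive root $z$ of $az^2+z=J$. The edge at the root has length $1/n$, so $n/K\to a+1/z$. This is \eqref{cat}.

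\section{Discussion and Conclusion}

For diffusions satisfying $(B_1)$ and $(B_2)$ on trees of bounded height, we have found a dichotomy. Either no estimator of the ancestral state is consistent, or standard likelihood inference is asymptotically valid and optimal at interior root states. On nested trees, the big bang condition decides which case occurs. The order of the error is the same as under BM, while the constant can depend on the model, as \eqref{cat} shows.

Some smoothness of the likelihood is needed, and the conditions $(A_1)$ and $(A_2)$ of \citet{vu} do not supply it. Consider Brownian motion run on an independent standard gamma process. It has centred increments of variance $t$ and positive densities, so it satisfies those conditions. Its transition density has a pole at the starting point when $t=1/4$ and is bounded when $t=1$. On a growing star tree with one edge of length $1/4$ and all others of length $1$, the likelihood is infinite exactly at the value of the shallow leaf. The MLE is then inconsistent, although the big bang condition holds.

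Several questions remain. Our proof gives no useful rate for the normal approximation, and it does not cover limit laws at boundary root states. We have also assumed that the other parameters of the process are known. It would be valuable to determine when they can be estimated jointly with the root at no cost in efficiency, and what replaces Theorem \ref{thm:main} when the heights are unbounded.

\end{document}
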